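\documentclass{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\id}{\mathrm{id}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\takeaway}[1]{\begin{center}\fbox{\begin{minipage}{.78\linewidth}#1\end{minipage}}\end{center}}

\begin{document}
\title[Optimal Input Redundancy]{Optimal Input Redundancy for Parameterized Quantum Circuits with Bounded Observables}
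\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Parameterized Quantum Circuit (PQC) reads its input through rotation gates and returns the expectation value of an observable. Gil Vidal and Theis showed that $n$ linearly encoded input gates produce at most $3^n$ frequencies, which gives a logarithmic lower bound on $n$ for exact representation. They asked for bounds that hold under approximation.

We determine, to first order and for every bound $B\ge2$ on the norm of the observable, how many input gates are needed to represent or approximate all bounded trigonometric polynomials of a given degree. The count $3^n$ has to be replaced by $\sum_k\binom nk\min\{2^k,B^2\}$. The lower bound allows arbitrary intermediate operations, trainable encoding weights, and a wide class of activation functions. The matching construction is exact and uses random integer weights.

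\medskip\noindent
\textbf{Keywords:} Parameterized Quantum Circuits, data re-uploading, input redundancy; lower bounds, random matrices.
\end{abstract}
\maketitle

\section{Introduction}
In quantum machine learning, a Parameterized Quantum Circuit (PQC) turns a classical input into a number. The input sets the angles of some rotation gates, trainable operations process the state, and the expectation value of an observable is returned \cite{MNKF,PCGL}. The same input usually has to enter many times. The number $n$ of gates through which it enters is the \emph{input redundancy}.

Gil Vidal and Theis \cite{GT} began the study of lower bounds on $n$. If the angles are affine functions of the input, the output has at most $3^n$ frequencies. So a function with $r$ positive frequencies (of \emph{Fourier rank} $r$) can be represented exactly only if
\begin{equation}\label{eq:GT}
 n\ge\log_3(2r+1);
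\end{equation}
see \cite[Theorem~4 and the proof of Corollary~5]{GT}. They left approximation and further activation functions open. The frequency picture was developed in \cite{SSM}, and the weights $1,3,9,\dots$ are known to produce all $3^n$ frequencies \cite{STJ,PS}. Later work includes generalization bounds based on frequency counts \cite{Caro}, upper bounds for approximating smooth functions \cite{Yu}, and lower bounds for imitating trainable frequencies with fixed ones \cite{LP}.

A frequency count ignores the size of the observable. This size matters: if the observable has norm $B$, estimating the output to constant accuracy can take of order $B^2$ runs. Mhiri et al.\ \cite{Mhiri} showed that the Fourier coefficients of a PQC are constrained by the number of ways in which their frequencies arise. Cheng, Hsieh and Yeh \cite{CHY} bounded the fat-shattering dimension of quantum measurements. For a \emph{fixed} circuit with $n$ input gates, their result implies that training the observable can fit at most $O(2^nB^2)$ arbitrary labels $\pm1$. We know of no earlier determination of the trade-off between $n$ and $B$ for representing functions.

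\subsection{The problem studied in this paper}
The input is $x\in[0,1]^d$, and the $j$th input gate has angle $\varphi(a_j\cdot x+b_j)$ for an \emph{activation function} $\varphi$. The case $\varphi=\id$ is \emph{linear input encoding}. As in \cite{GT}, the weights $a_j,b_j$ and the rest of the circuit may depend on the target, and only input gates are counted.

Let $\cT_r$ be the set of real, $1$-periodic trigonometric polynomials $h$ on $\RR^d$ with frequencies in $\{-r,\dots,r\}^d$ and $\|h\|_\infty\le1$, and put $N=(r+1)^d$. Let
\[
 R_\varphi(r,B,\eps)
\]
be the least $n$ such that every $h\in\cT_r$ is within $\eps$, uniformly on $[0,1]^d$, of the output of a PQC with activation function $\varphi$, input redundancy $n$, and an observable of norm at most $B$. The value $B=\infty$ means that the norm is unrestricted.

\subsection{Example}
Take $d=1$. The weights $1,2,4,\dots$ represent all of $\cT_r$ with $\log_2N+O(1)$ gates and $B=2$ (Lemma~\ref{lem:binary}). The weights $1,3,9,\dots$ meet the bound \eqref{eq:GT}, but the direct construction, which treats one frequency at a time, only guarantees $B=O(\sqrt N)$. Our theorem shows that $(1+o(1))\log_3N$ gates are enough already for $B=N^{0.211}$. For $B=N^{0.210}$ they are not enough, even if an error of $0.99$ is tolerated.

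\subsection{Our results}
Define the \emph{effective spread} and its inverse by
\[
 S(n,B):=\sum_{k=0}^n\binom nk\min\{2^k,B^2\},
 \qquad
 \nu(N,B):=\min\{n: S(n,B)\ge N\}.
\]
Thus $S(n,\infty)=3^n$. The \emph{tame} activation functions in the next statement (Definition~\ref{def:tame}) include arcsine, ReLU, softplus, the sigmoid, sine, and all polynomials.

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $0\le\eps<1$. As $r\to\infty$, uniformly in $2\le B\le\infty$,
\[
 \nu(N,B)-\log_2\log_2N-O(1)\le R_{\id}(r,B,\eps)\le R_{\id}(r,B,0)\le\nu(N,B)+O\bigl((\log N)^{2/3}\bigr).
\]
If $B\le e^{\sqrt N}$, the lower bound also holds for $R_\varphi(r,B,\eps)$, for every fixed tame $\varphi$.
\end{theorem}

Since $\nu(N,B)\ge\log_3N$, the two bounds agree to first order. Write $\ent(t)=-t\log_2t-(1-t)\log_2(1-t)$ and $\beta_*=\frac13\log_32=0.2103\ldots$

\begin{corollary}\label{cor:kappa}
If $B=N^{\beta+o(1)}\ge2$, then $R_{\id}(r,B,\eps)=(\kappa(\beta)+o(1))\log_2N$, where
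\[
 \kappa(\beta)=
 \begin{cases}
 1-2\beta, & 0\le\beta\le\frac16,\\[1ex]
 \dfrac1{t+\ent(t)}, & \beta=\dfrac{t}{2(t+\ent(t))}\ \text{ with }\frac12\le t\le\frac23,\\[2ex]
 \log_32, & \beta\ge\beta_*.
 \end{cases}
\]
\end{corollary}

So \eqref{eq:GT} has the right constant precisely when $\beta\ge\beta_*$. For $\frac16<\beta<\beta_*$, the effective spread is exponentially smaller than both earlier estimates, $3^n$ and $2^nB^2$.

We also derive a lower bound for H\"older functions. Finally, we show that arcsine encoding with a bounded observable needs exponentially more input gates than linear encoding.

\subsection{Paper organization}
Section~\ref{sec:bg} describes the model and collects tools. Section~\ref{sec:lin} treats linear encoding, and Section~\ref{sec:other} the other activation functions. Section~\ref{sec:end} lists open problems. One probabilistic lemma is proved in Appendix~\ref{apx}.

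\section{Background}\label{sec:bg}
We write $e(t)=e^{2\pi it}$. For $w\in\{0,\pm1\}^n$, we let $|w|$ be the number of nonzero entries and $w\cdot a=\sum_jw_ja_j$. Unmarked norms are Euclidean norms of vectors and operator norms of matrices. Implied constants may depend on $d$, $\eps$ and $\varphi$.

\subsection{The circuit model}
Let $U_j(t)$ be conjugation by $e^{-2\pi itH_j}$, where $H_j$ has eigenvalues $\pm\frac12$. Following \cite{GT}, an \emph{expectation value function} of redundancy $n$ is a function
\[
 f(\eta)=\tr\bigl(M\,V_nU_n(\eta_n)\cdots V_1U_1(\eta_1)V_0\,\rho_0\bigr),\qquad\eta\in\RR^n.
\]
Here $\rho_0$ is a state, the $V_j$ are quantum channels, and $M$ is an observable, all in arbitrary finite dimension. Intermediate measurements are covered, since their results can be stored in a register. The output of the PQC is obtained by substituting $\eta_j=\varphi(a_j\cdot x+b_j)$. We denote by $\cE_n(B)$ the set of these $f$ with $\|M\|\le B$. The redundancy can always be increased by adding idle gates.

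\subsection{Fourier calculus with a bounded observable}
The first lemma restricts the functions in $\cE_n(B)$, and the second produces such functions. Matrices in both are indexed by $\{0,1\}^n$.

\begin{lemma}\label{lem:pure}
Let $f\in\cE_n(B)$. There are a Hermitian $M$ with $\|M\|\le B$ and a matrix $\Psi$ with columns $\psi_u$, $u\in\{0,1\}^n$, such that
\begin{equation}\label{eq:pure}
 f(\eta)=\sum_{u,v}e((u-v)\cdot\eta)\,\langle\psi_v,M\psi_u\rangle,
\end{equation}
and $\tr(\Psi K\Psi^*)=c(0)$ for every matrix of the form $K(u,v)=c(u-v)$. Moreover, $f$ is $1$-periodic and $2\pi B$-Lipschitz in each variable.
\end{lemma}
\begin{proof}
Purify $\rho_0$, dilate the channels to isometries, and tensor $M$ with the identity. Up to a phase, $e^{-2\pi itH_j}=\Pi_j^++e(t)\Pi_j^-$, where $\Pi^\pm_j$ are the eigenprojections of $H_j$. So the final state is $\sum_ue(u\cdot\eta)\psi_u$ for some vectors $\psi_u$, which gives \eqref{eq:pure}. This state has norm $1$ for every $\eta$. Hence $\sum_{u-v=w}\langle\psi_v,\psi_u\rangle$ is $1$ for $w=0$ and $0$ otherwise, which gives the trace identity. In each variable, $f$ is a constant plus a $1$-periodic sinusoid, whose amplitude is at most $B$ because $|f|\le B$.
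\end{proof}

For a complex trigonometric polynomial $f$ with spectrum in $\{0,\pm1\}^n$, let $\cost(f)$ be the infimum of $\sum_i\|\alpha_i\|\,\|T_i\|\,\|\beta_i\|$ over all finite representations
\[
 f(\eta)=\sum_i\sum_{u,v}\overline{\alpha_i(v)}\,T_i(v,u)\,\beta_i(u)\,e((u-v)\cdot\eta).
\]

\begin{lemma}\label{lem:cost}
The cost is a translation-invariant seminorm, and $\cost(f)\le\sum_w|\hat f(w)|$. It does not increase if $f$ is multiplied by $e(w'\cdot\eta')$, with new variables $\eta'$ and $w'\in\{0,\pm1\}^{n'}$. If $\cost(f)<B$, then $\operatorname{Re}f\in\cE_n(B)$.
\end{lemma}
\begin{proof}
The seminorm property is immediate. A translation only changes the phases of the entries of $\alpha_i$ and $\beta_i$. A character is represented by two basis vectors and a matrix unit, and representations in disjoint variables can be tensored.

For the last claim, take the $\alpha_i,\beta_i$ to be unit vectors. Prepare $(|0\rangle\alpha_i+|1\rangle\beta_i)/\sqrt2$, apply $e^{-\pi i\eta_j\sigma_Z}$ to the $j$th of the last $n$ qubits, and measure $|0\rangle\langle1|\otimes T_i+|1\rangle\langle0|\otimes T_i^*$. This observable has norm $\|T_i\|$, and its expectation is the real part of the $i$th term. Now choose $i$ with probability proportional to $\|T_i\|$, store it in a register, and divide the $i$th observable by that probability. The resulting observable has norm $\sum_i\|T_i\|$.
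\end{proof}

\subsection{Three standard inequalities}
Let $\sigma$ be uniformly distributed on $\{\pm1\}^N$.
\begin{itemize}
\item \emph{Matrix Khintchine} \cite[Theorem~4.1.1]{Tropp}. If $X_1,\dots,X_N$ are Hermitian $D\times D$ matrices with $\sum_iX_i^2\preceq I$, then $\EE\|\sum_i\sigma_iX_i\|\le\sqrt{2\ln(2D)}$.
\item \emph{McDiarmid} \cite{McD}. If flipping one sign changes $F$ by at most $1$, then $\Pr[F(\sigma)\le\EE F-\tau]\le e^{-2\tau^2/N}$ for $\tau\ge0$.
\item \emph{Warren} \cite{Warren}. Any $N$ real polynomials of degree at most $D$ in $V\le N$ variables realize at most $(4eDN/V)^V$ sign patterns in $\{\pm1\}^N$.
\end{itemize}

\section{Linear input encoding}\label{sec:lin}

\subsection{The effective spread}
For $B\ge1$, the definition and Pascal's rule give
\begin{equation}\label{eq:S}
 2^n\le S(n,B)\le\min\{3^n,2^nB^2\},\qquad S(n+1,B)\ge2S(n,B).
\end{equation}
In particular, $\log_3N\le\nu(N,B)\le\lceil\log_2N\rceil$. The next lemma reduces Corollary~\ref{cor:kappa} to Theorem~\ref{thm:main}.

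\begin{lemma}\label{lem:kappa}
If $B=N^{\beta+o(1)}\ge1$, then $\nu(N,B)=(\kappa(\beta)+o(1))\log_2N$.
\end{lemma}
\begin{proof}
For $n\sim\lambda\log_2N$, Stirling's formula shows that $\log S(n,B)/\log N$ tends to
\[
 \Phi(\lambda)=\max_{0\le t\le1}\bigl(\lambda\ent(t)+\min\{\lambda t,2\beta\}\bigr).
\]
The concave functions $\ent(t)$ and $t+\ent(t)$ peak at $\frac12$ and $\frac23$, respectively. So the maximum is attained at the point of $[\frac12,\frac23]$ nearest to $2\beta/\lambda$. The function $\Phi$ is continuous and strictly increasing, and solving $\Phi(\lambda)=1$ in the three cases gives $\lambda=\kappa(\beta)$.
\end{proof}

\subsection{The lower bound}
We begin with arbitrary fixed angles. Frequencies $w$ with small $|w|$ are handled by a dimension count, and the others by the matrix Khintchine inequality. That inequality was used for quantum measurements in \cite{CHY}. Here it is applied after a change of basis that makes the estimate uniform over all circuits.

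\begin{theorem}\label{thm:fixed}
For every $0\le\eps<1$ there is $c\in(0,1)$ with the following property. Let $n\ge1$, $1\le B<\infty$ and $\eta^1,\dots,\eta^N\in\RR^n$, and suppose that $nS(n,B)\le cN$. Then at most a fraction $e^{-cN}$ of the vectors $\sigma\in\{\pm1\}^N$ admit an $f\in\cE_n(B)$ with
$\frac1N\sum_i(f(\eta^i)-\sigma_i)^2\le\eps^2$.
\end{theorem}
\begin{proof}
Call $w\in\{0,\pm1\}^n$ \emph{low} if $2^{|w|}\le B^2$, and \emph{high} otherwise. Let $D$ be the number of low vectors, and $\Delta_+=\sum_{k:2^k>B^2}\binom nk$. Then $S(n,B)=D+B^2\Delta_+$.

Write $y_f=(f(\eta^i))_i$ and $Y=\{y_f:f\in\cE_n(B)\}$. The vectors $y_g$, for real trigonometric polynomials $g$ with only low frequencies, form a subspace of $\RR^N$ of dimension at most $D$. Let $Q$ be the orthogonal projection onto its complement. We claim that
\begin{equation}\label{eq:rad}
 \EE\sup_{y\in Y}\langle\sigma,Qy\rangle\le4B\sqrt{nN\Delta_+}\le4\sqrt c\,N.
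\end{equation}
This is clear if $\Delta_+=0$. Otherwise, define Hermitian matrices by $A_i(u,v)=e((u-v)\cdot\eta^i)$ if $u-v$ is high, and $A_i(u,v)=0$ if not. We have
\[
 A_i^2(u,v)=e((u-v)\cdot\eta^i)\,\#\{z\in\{0,1\}^n: u-z\text{ and }z-v\text{ are high}\}.
\]
By the symmetry of the cube, the count depends only on $|u-v|$, and it equals $\Delta_+$ for $u=v$. Put
\[
 t=\sqrt{N\Delta_+},\qquad K=tI+t^{-1}\sum_iA_i^2 .
\]
Then $K(u,v)$ depends only on $u-v$. So for \emph{every} circuit, Lemma~\ref{lem:pure} gives $\tr(\Psi K\Psi^*)=2t$.

Let $\tilde A_i=\sum_jQ_{ij}A_j$ and $X_i=K^{-1/2}\tilde A_iK^{-1/2}$. As $Q^2=Q\preceq I$, we have $\sum_i\tilde A_i^2=\sum_{j,l}Q_{jl}A_jA_l\preceq\sum_jA_j^2$. Together with $K^{-1}\preceq t^{-1}I$, this yields
\[
 \sum_iX_i^2\preceq K^{-1/2}\Bigl(t^{-1}\sum_jA_j^2\Bigr)K^{-1/2}\preceq I.
\]
By \eqref{eq:pure}, the high part of $f$ has the value $\tr(M\Psi A_i\Psi^*)$ at $\eta^i$, and $Q$ annihilates the low part. Therefore
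\[
 \langle\sigma,Qy_f\rangle=\tr\Bigl(M\,\Psi K^{1/2}\Bigl(\sum_i\sigma_iX_i\Bigr)K^{1/2}\Psi^*\Bigr)
 \le 2tB\,\Bigl\|\sum_i\sigma_iX_i\Bigr\|,
\]
by the Cauchy--Schwarz inequality for the Frobenius norm. The right side does not depend on $f$. Its expectation is at most $2tB\sqrt{2(n+1)\ln2}$, which proves \eqref{eq:rad}.

For $y\in Y$ we have $\sqrt N\|\sigma-y\|\ge\langle Q\sigma,\sigma-y\rangle$. Since $\EE\langle Q\sigma,\sigma\rangle=\tr Q\ge N-D\ge(1-c)N$, we get
\begin{equation}\label{eq:dist}
 \EE\dist(\sigma,Y)\ge(1-c-4\sqrt c)\sqrt N.
\end{equation}
Suppose that the sign vectors in the statement form a fraction larger than $e^{-cN}$. Let $F(\sigma)$ be the Hamming distance to this set. McDiarmid's inequality with $\tau=\EE F$ gives $\EE F\le\sqrt c\,N$. Also $\dist(\sigma,Y)\le\eps\sqrt N+2\sqrt{F(\sigma)}$, so $\EE\dist(\sigma,Y)\le(\eps+2c^{1/4})\sqrt N$. For small $c$ this contradicts \eqref{eq:dist}.
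\end{proof}

Next we let the weights vary. Consider the grid $G=\{0,\frac1m,\dots,\frac{m-1}m\}^d$ with $N=m^d$ points. We say that $\varphi$ has \emph{small nets} if there is a $C$ such that, for all $m\ge2$ and $0<\gamma\le\frac12$, the set
\[
 \bigl\{(\varphi(a\cdot x+b)\bmod1)_{x\in G}:a\in\RR^d,\ b\in\RR\bigr\}\subseteq(\RR/\ZZ)^G
\]
has a $\gamma$-net of size at most $(N/\gamma)^C$ in the maximum metric. The identity has small nets: reduce $a$ modulo $m$ and $b$ modulo $1$, and round.

\begin{corollary}\label{cor:grid}
Let $\varphi$ have small nets, $0\le\eps<1$, and $1\le B\le e^{\sqrt N}$. Suppose that every $\sigma\colon G\to\{\pm1\}$ is within $\eps$, on $G$, of the output of a PQC with activation function $\varphi$, redundancy $n$, and $\|M\|\le B$. Then $n\ge\nu(N,B)-\log_2\log_2N-O(1)$.
\end{corollary}

\takeaway{A PQC with $n$ input gates and an observable of norm $B$ can fit at most about $S(n,B)$ arbitrary signs on a grid, even if its encoding weights are trained.}

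\begin{proof}[Proof of Corollary~\ref{cor:grid}]
We may assume that $N$ is large and $1\le n\le\log_2N$. Move the angles of each gate to a $\gamma$-net, with $\gamma=(1-\eps)/(4\pi nB)$. By Lemma~\ref{lem:pure}, the error stays at most $(1+\eps)/2$. Only $(N/\gamma)^{Cn}=e^{O(\sqrt N\log N)}$ systems of angles remain, so one of them serves a fraction $e^{-o(N)}$ of all $\sigma$. Theorem~\ref{thm:fixed}, applied with error $(1+\eps)/2$, gives $nS(n,B)>cN$. By \eqref{eq:S}, $\nu(N,B)\le n+\lceil\log_2(n/c)\rceil$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take $m=r+1$. The Fej\'er kernel $J(t)=(\sin\pi mt)^2/(m\sin\pi t)^2$ is nonnegative, has degree $r$, and satisfies $J(0)=1$ and $\sum_{j=0}^{m-1}J(t-j/m)=1$. Hence $\sum_{z\in G}\sigma(z)\prod_lJ(x_l-z_l)$ lies in $\cT_r$ and equals $\sigma$ on $G$. For $B\le e^{\sqrt N}$, Corollary~\ref{cor:grid} now gives the claim for $\varphi=\id$. By Lemma~\ref{lem:tame} below, it does so for every tame $\varphi$.

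It remains to treat $\varphi=\id$ with $B>e^{\sqrt N}$, where $\nu(N,B)=\lceil\log_3N\rceil$. Again we may assume $n\le\log_2N$. Absorb the $b_j$ into the $3^n$ real coefficients of $f$. The output at a grid point is then a polynomial of degree at most $ndr+1$ in these coefficients and the $2nd$ numbers $\cos(2\pi a_{jl}/m)$, $\sin(2\pi a_{jl}/m)$. All $2^N$ sign patterns occur. So either $N\le3^n+2nd$, or Warren's bound gives $N=O(3^n\log N)$. In both cases $n\ge\log_3N-\log_3\log_2N-O(1)$.
\end{proof}

\subsection{The upper bound}
For small $B$, binary weights are sufficient.

\begin{lemma}\label{lem:binary}
$R_{\id}(r,2,0)\le\log_2N+O(1)$.
\end{lemma}
\begin{proof}
Let $q$ be minimal with $2^q\ge(2d+2)r$. Encode each coordinate of $x$ with the weights $1,2,\dots,2^{q-1}$, so that $u\mapsto u\cdot a$ identifies $\{0,1\}^{dq}$ with $\{0,\dots,2^q-1\}^d$. For $h\in\cT_r$, the Toeplitz matrix $T(v,u)=\hat h((u-v)\cdot a)$ has norm at most $\|h\|_\infty\le1$. Let $\beta$ be the all-ones vector, and let $\alpha$ be the uniform probability vector on the inner box $\{r,\dots,2^q-1-r\}^d$. For each $v$ in that box, $\sum_uT(v,u)\,e(((u-v)\cdot a)\cdot x)=h(x)$. Moreover,
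\[
 \|\alpha\|\,\|\beta\|=\Bigl(\frac{2^q}{2^q-2r}\Bigr)^{d/2}\le\Bigl(1+\frac1d\Bigr)^{d/2}<2.
\]
Now apply Lemma~\ref{lem:cost}.
\end{proof}

For larger $B$ we use a single value of $|w|$, corresponding to one term of $S(n,B)$.

\begin{proposition}\label{prop:upper}
There is $C=C(d)$ such that the following holds for all large $r$. Suppose that $n/3\le k\le3n/4$ and $2^k\binom nk\ge2^{Cn^{2/3}}N$. Then every $h\in\cT_r$ is exactly the output of a PQC with linear input encoding, redundancy at most $n+C\log n$, and
\[
 \|M\|\le2^{Cn^{2/3}}\max\Bigl\{1,\sqrt{N\big/\tbinom nk}\Bigr\}.
\]
\end{proposition}

The idea is to choose the weights at random modulo a prime, and to distribute each Fourier coefficient of $h$ over all $w$ that produce its frequency. The observable then resembles a random submatrix of a circulant matrix. Its index set consists of subset sums and is far from independent, so we estimate its norm by the trace method. The next lemma supplies the necessary cancellation. Its proof uses the syndrome trellis of a linear code \cite{Wolf}.

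Let $\FF$ be a finite field and $0<\delta\le1$. Call $g\colon\FF\to\CC$ \emph{$\delta$-flat} if $\|g\|_\infty\le\delta$, $\sum_\xi|g(\xi)|^2\le\delta$, and $|\sum_\xi g(\xi)\chi(\xi)|\le1$ for every additive character $\chi$.

\begin{lemma}\label{lem:count}
If $g$ is $\delta$-flat and $U\subseteq\FF^L$ is a linear subspace, then
\[
 \Bigl|\sum_{\xi\in U}g(\xi_1)\cdots g(\xi_L)\Bigr|\le\delta^{L-\dim U}.
\]
\end{lemma}
\begin{proof}
Write $U=\{\xi:\sum_\ell\xi_\ell z_\ell=0\}$, where $z_1,\dots,z_L$ span a space $Z$ of dimension $L-\dim U$. For $\xi\in U$, the partial sum $\sum_{i\le\ell}\xi_iz_i$ lies in
\[
 Z_\ell=\spn(z_1,\dots,z_\ell)\cap\spn(z_{\ell+1},\dots,z_L),
\]
and $Z_0=Z_L=\{0\}$. So the sum in the lemma is the $1\times1$ matrix $G_L\cdots G_1$, where
\[
 G_\ell(s',s)=\sum_{\zeta\in\FF:\ s'=s+\zeta z_\ell}g(\zeta)\qquad(s'\in Z_\ell,\ s\in Z_{\ell-1}).
\]
Each $G_\ell$ is a submatrix of a convolution operator on $Z$. The eigenvalues of that operator are character sums of $g$, so $\|G_\ell\|\le1$.

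Call $\ell$ \emph{left-free} if $z_\ell\notin\spn(z_1,\dots,z_{\ell-1})$. In this case $s'$ determines both $s$ and $\zeta$. The columns of $G_\ell$ then have disjoint supports and norms at most $\sqrt\delta$, so $\|G_\ell\|\le\sqrt\delta$. Call $\ell$ \emph{right-free} if $z_\ell\notin\spn(z_{\ell+1},\dots,z_L)$. In this case $s$ determines $s'$ and $\zeta$, and the same argument applies to the rows. If $\ell$ has both properties, every row and column has at most one nonzero entry, which is a value of $g$. Then $\|G_\ell\|\le\delta$.

There are exactly $\dim Z$ left-free indices and $\dim Z$ right-free indices. Hence $\prod_\ell\|G_\ell\|\le\delta^{\dim Z}$.
\end{proof}

We now fix the setting for Proposition~\ref{prop:upper}. Choose a prime $p$ with $2r<p\le4r$, and identify $(\ZZ/p\ZZ)^d$ with the additive group of the field $\FF$ of order $P=p^d\le4^dN$. Put
\[
 \Omega=\{w\in\{0,\pm1\}^n:|w|=k\},\qquad\Delta=\binom nk,\qquad\delta=\min\{1,\Delta/P\},
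\]
so that $|\Omega|=2^k\Delta$. Let $L$ be the least even integer with $L\ge n^{1/3}$, and let $\theta=3^{-20000L^2}$. If $C$ is large enough, the hypothesis of the proposition gives
\begin{equation}\label{eq:slack}
 3^{L^2}P/\theta\le|\Omega|\le3^n.
\end{equation}
In particular, $n\to\infty$ as $r\to\infty$. Spans and ranks are taken over $\FF$ from now on.

A subspace of $\FF^n$ of dimension $j$ contains at most $3^j$ vectors from $\{0,\pm1\}^n$, because it projects injectively onto some $j$ coordinates (cf.\ Odlyzko \cite{Odl}). Suppose that we extend a fixed list of vectors by $t$ independent uniform elements of $\Omega$, to a total length of at most $L^2$. Let $\omega$ count the added vectors that lie in the span of their predecessors. Given the past, each does so with probability at most $3^{L^2}/|\Omega|\le\theta/P$. Hence
\begin{equation}\label{eq:defect}
 \EE\,P^\omega\le\EE\,(P/\theta)^\omega\le2^t.
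\end{equation}

Choose $a\in\FF^n$ uniformly at random. For $\xi\in\FF$ and $q\colon\FF\to\CC$, define
\[
 \mu(\xi)=\frac P{|\Omega|}\,\#\{w\in\Omega:w\cdot a=\xi\},\qquad
 (\Lambda q)(\eta)=\frac P{|\Omega|}\sum_{w\in\Omega}q(w\cdot a)\,e(w\cdot\eta).
\]
The Fourier coefficients of $\Lambda q$ at the $w$ with $w\cdot a=\xi$ add up to $q(\xi)\mu(\xi)$. The next lemma, proved in Appendix~\ref{apx}, says that $\mu$ is close to $1$.

\begin{lemma}\label{lem:equi}
$\EE\sum_{\xi\in\FF}(1-\mu(\xi))^L\to0$ as $r\to\infty$, uniformly in the admissible $n$ and $k$.
\end{lemma}

\begin{lemma}\label{lem:trace}
Let $g$ be a fixed $\delta$-flat function with $g(-\xi)=\overline{g(\xi)}$, and let $0\le j<L$. Then
$\EE\cost(\Lambda(g\mu^j))\le2^{n/L+j}3^L$.
\end{lemma}
\begin{proof}
Define a Hermitian matrix by $T(v,u)=\frac P\Delta\,(g\mu^j)((u-v)\cdot a)$ if $u-v\in\Omega$, and $T(v,u)=0$ otherwise. Each $w\in\Omega$ equals $u-v$ for $2^{n-k}$ pairs. Taking $\alpha=\beta$ with all entries $2^{-n/2}$ therefore shows that $\cost(\Lambda(g\mu^j))\le\|T\|$. Since $L$ is even, it suffices to prove $\EE\tr T^L\le2^{n+jL}3^{L^2}$.

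The trace is a sum over closed walks $u_0,\dots,u_L=u_0$ in $\{0,1\}^n$ with steps $w_\ell=u_\ell-u_{\ell-1}\in\Omega$. Fix a walk, and let $\rho$ be the rank of $w_1,\dots,w_L$. With independent uniform $w'_{\ell i}\in\Omega$, for $\ell\le L$ and $i\le j$, we can write
\[
 \prod_\ell\mu(w_\ell\cdot a)^j=P^{jL}\,\EE_{w'}\mathbf 1[a\in A],\qquad
 A=\{a\in\FF^n:(w'_{\ell i}-w_\ell)\cdot a=0\text{ for all }\ell,i\}.
\]
Fix $w'$ as well. The $w_\ell$ and $w'_{\ell i}$ together have rank $\rho+jL-\omega$, with $\omega$ as in \eqref{eq:defect}. The linear map $A\to\FF^L$, $a\mapsto(w_\ell\cdot a)_\ell$, has an image $U$ of dimension at most $\rho$. Its kernel has $P^{n-(\rho+jL-\omega)}$ elements. By Lemma~\ref{lem:count},
\[
 \Bigl|\EE_a\,\mathbf 1[a\in A]\prod_\ell g(w_\ell\cdot a)\Bigr|\le P^{-(\rho+jL-\omega)}\,\delta^{L-\rho}.
\]
By \eqref{eq:defect} and $P\delta\le\Delta$, the contribution of the walk to $\EE\tr T^L$ has modulus at most
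\[
 \Bigl(\frac P\Delta\Bigr)^LP^{-\rho}\,\delta^{L-\rho}\,\EE_{w'}P^\omega
 \le2^{jL}\Bigl(\frac{P\delta}\Delta\Bigr)^{L-\rho}\Delta^{-\rho}\le2^{jL}\Delta^{-\rho}.
\]
Finally, we sum $\Delta^{-\rho}$ over all walks, closed or not, one step at a time. At most $\Delta$ choices of the next step increase the rank, and each has weight $\Delta^{-1}$. At most $3^{L-1}$ choices do not, and each has weight $1$. The sum is thus at most $2^n(1+3^{L-1})^L\le2^n3^{L^2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\emph{Step 1: frequencies modulo $p$.}
As $p>2r$, we may regard $\hat h$ as a function on $\FF$ that vanishes outside the image of $\{-r,\dots,r\}^d$. Its character sums are values of $h$, and $\sum_\xi|\hat h(\xi)|^2\le1$. Write $\hat h=h_0+h_1$, where $h_1$ consists of the entries of modulus greater than $\sqrt\delta$. Then $\sum_\xi|h_1(\xi)|\le\delta^{-1/2}$. So the character sums of $h_0$ have modulus at most $2\delta^{-1/2}$, and $g=\frac12\sqrt\delta\,h_0$ satisfies the hypotheses of Lemma~\ref{lem:trace}.

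We compensate for $\mu$ with a truncated geometric series:
\[
 q=h_0\sum_{i=0}^{L-1}(1-\mu)^i,\qquad\text{so that}\qquad\hat h-q\mu=h_1+h_0(1-\mu)^L.
\]
Expanding the powers and applying Lemma~\ref{lem:trace}, we get
\[
 \EE\cost(\Lambda q)\le2\delta^{-1/2}\,2^{n/L}3^L\sum_{i<L}3^i\le\delta^{-1/2}\,2^{n/L}9^L.
\]
By Markov's inequality and Lemma~\ref{lem:equi}, we can fix $a$ such that $\cost(\Lambda q)$ is at most twice this bound and $\sum_\xi(1-\mu(\xi))^L<1$. Then $\mu$ has no zero, so each $\xi$ has a $w_\xi\in\Omega$ with $w_\xi\cdot a=\xi$. Put
\[
 f(\eta)=(\Lambda q)(\eta)+\sum_\xi(\hat h-q\mu)(\xi)\,e(w_\xi\cdot\eta).
\]
By Lemma~\ref{lem:cost}, the second term has cost at most $\delta^{-1/2}+1$. Thus $\cost(f)\le2^{O(n^{2/3})}\delta^{-1/2}$. By construction, $\hat f(w)=0$ unless $\hat h(w\cdot a)\ne0$, and
\begin{equation}\label{eq:fibres}
 \sum_{w:\ w\cdot a=\xi}\hat f(w)=\hat h(\xi)\qquad\text{for all }\xi\in\FF.
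\end{equation}

\emph{Step 2: removing the multiples of $p$.}
Now regard each $a_j$ as a vector in $\{0,\dots,p-1\}^d$. For $z\in\ZZ^d$, let $f_z$ be the part of $f$ whose frequencies satisfy $w\cdot a-pz\in\{-r,\dots,r\}^d$. Then $f=\sum_zf_z$, and only $z$ with $\|z\|_\infty\le n$ occur. If $D_r$ is the $d$-dimensional Dirichlet kernel of this box, then
\[
 f_z(\eta)=\int_{[0,1]^d}f(\eta_1+a_1\cdot t,\dots,\eta_n+a_n\cdot t)\,e(-pz\cdot t)\,D_r(t)\,dt.
\]
Since $\|D_r\|_{L^1}=O((\log r)^d)=O(n^d)$, translation invariance gives $\cost(f_z)\le O(n^d)\cost(f)$.

For each coordinate of $x$, add $\lceil\log_3(2n+1)\rceil$ gates with weights $p,3p,9p,\dots$. Denote the new weights by $a'$ and the new angles by $\eta'$. For every relevant $z$, balanced ternary expansion gives a $\{0,\pm1\}$-vector $w'_z$ with $w'_z\cdot a'=-pz$. The function
\[
 \sum_zf_z(\eta)\,e(w'_z\cdot\eta')
\]
has cost $O(n^{2d})\cost(f)$. By \eqref{eq:fibres}, it equals $h(x)$ at $\eta_j=a_j\cdot x$, $\eta'_j=a'_j\cdot x$, for all $x\in\RR^d$. Finally, $h$ is real and $\delta^{-1/2}\le2^d\max\{1,\sqrt{N/\Delta}\}$, so Lemma~\ref{lem:cost} provides the required circuit.
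\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $n_0=\nu(N,B)$, so that $n_0=\Theta(\log N)$. The terms of $S(n_0,B)$ are nondecreasing up to $k=\lfloor n_0/2\rfloor$. They are nonincreasing from $k=\lceil2n_0/3\rceil$ on, as the ratio of consecutive terms is at most $2(n_0-k)/(k+1)$. So some $k_0$ between these two values satisfies
\[
 \binom{n_0}{k_0}\min\{2^{k_0},B^2\}\ge\frac N{n_0+1}.
\]
With $C$ from Proposition~\ref{prop:upper}, put $s=\lceil4Cn_0^{2/3}\rceil$, $n=n_0+2s$ and $k=k_0+s$. Then $\binom nk\ge\binom{2s}s\binom{n_0}{k_0}\ge2^s\binom{n_0}{k_0}$, and hence
\[
 2^k\binom nk\ge\frac{4^sN}{n_0+1},\qquad N\Big/\binom nk\le(n_0+1)2^{-s}B^2.
\]
For large $r$, the proposition applies. It gives redundancy $n_0+O(n_0^{2/3})$ with $\|M\|\le\max\{2^{Cn^{2/3}},B\}$, which settles the case $B\ge2^{Cn^{2/3}}$.

In the remaining case, \eqref{eq:S} gives $\log_2N\le n_0+2\log_2B\le n_0+O(n_0^{2/3})$, and we use Lemma~\ref{lem:binary}.
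\end{proof}

\begin{remark}
The circuits constructed here apply all input gates at the same time, to distinct qubits. So, to first order, neither operations between the input gates nor a fixed tolerance $\eps<1$ reduces the redundancy needed for $\cT_r$.
\end{remark}

\section{Arcsine and other input encodings}\label{sec:other}
The activation function entered Corollary~\ref{cor:grid} only through its nets. An activation function defined on an interval, such as arcsine, is extended by zero in the following definition.

\begin{definition}\label{def:tame}
A function $\varphi\colon\RR\to\RR$ is \emph{tame} if it is a finite sum of functions of the following kinds: functions of bounded variation on $\RR$; periodic functions of bounded variation on a period; and piecewise polynomials with finitely many pieces.
\end{definition}

\begin{lemma}\label{lem:tame}
Tame functions have small nets.
\end{lemma}
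\begin{proof}
Sums of functions with small nets have small nets, so we treat each kind separately. Cut $\RR$ at $J\ge1$ points into \emph{cells}, namely these points and the complementary open intervals. As $(a,b)$ varies, the numbers $a\cdot x+b$, $x\in G$, are assigned to cells in $O((JN)^{d+1})$ ways. Indeed, the assignment is constant on each face of an arrangement of $JN$ hyperplanes in $\RR^{d+1}$.

If $\varphi$ has total variation $V$, then $O(1+V/\gamma)$ cuts make its oscillation on each cell at most $\gamma$. One net point per assignment suffices.

If $\varphi$ has period $\tau$, reduce $a$ modulo $m\tau$ and $b$ modulo $\tau$. All arguments then lie in $[0,(dm+1)\tau]$, where the variation of $\varphi$ is $O(m)$, and the previous argument applies.

If $\varphi$ is piecewise polynomial of degree at most $q$, cut at its breakpoints and fix an assignment. On the grid points assigned to one cell, $\varphi(a\cdot x+b)$ is a polynomial of degree at most $q$ in the integer vector $mx$. Reduce its coefficients modulo $1$, and round them to multiples of $\gamma m^{-q}/\binom{q+d}d$. This gives $(N/\gamma)^{O(1)}$ net points.
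\end{proof}

With this lemma, all parts of Theorem~\ref{thm:main} are in place. The lower bound also carries over to smooth targets.

\begin{corollary}\label{cor:holder}
Fix $s>0$, $1\le B<\infty$ and a tame $\varphi$. Suppose that PQCs with activation function $\varphi$, redundancy $n$ and $\|M\|\le B$ approximate every function in the unit ball of the H\"older space $C^s([0,1]^d)$ with uniform error $\tau$. Then, as $\tau\to0$,
\[
 n\ge\Bigl(\frac ds\,\kappa\Bigl(\frac sd\Bigr)-o(1)\Bigr)\log_2\frac1\tau .
\]
For $d\ge6s$, the constant in this bound is $d/s-2$.
\end{corollary}
\begin{proof}
Let $\phi$ be smooth, supported in $(-\frac12,\frac12)^d$, with $\phi(0)=1$. Take $m=\lfloor c\tau^{-1/s}\rfloor$ with a small constant $c$. Then $2\tau\sum_{z\in G}\sigma(z)\phi(m(x-z))$ is in the unit ball for every $\sigma$. Dividing the observables by $2\tau$ fits every $\sigma$ within $\frac12$, with norm $B/(2\tau)=N^{s/d+o(1)}$. Apply Corollary~\ref{cor:grid} and Lemma~\ref{lem:kappa}.
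\end{proof}

By Theorem~\ref{thm:main}, no tame activation function beats linear encoding on $\cT_r$ to first order, as long as $B\le e^{\sqrt N}$. Some are much worse. For the arcsine encoding of \cite{MNKF}, the bounds in \cite{GT} concern exact representation. Here is a bound for approximation, with an explicit target.

\begin{proposition}\label{prop:arcsin}
Let $d=1$ and $\varphi=\frac1{2\pi}\arcsin$, with $|a_jx+b_j|\le1$ on $[0,1]$. If a PQC with redundancy $n$ and $\|M\|\le B$ approximates $\cos(2\pi rx)$ on $[0,1]$ within $\eps<1$, then
\[
 n\log_26\ \ge\ r-1-\log_2\frac B{1-\eps}.
\]
\end{proposition}

\takeaway{With an observable of polynomial norm, arcsine encoding needs $\Omega(r)$ input gates to approximate $\cT_r$. Linear encoding needs $\Theta(\log r)$.}

\begin{proof}[Proof of Proposition~\ref{prop:arcsin}]
On the complex disc $|z-\frac12|<\frac12$, the function $s_j=a_jz+b_j$ is either constant or of modulus less than $1$. So $e(\pm\eta_j)=\sqrt{1-s_j^2}\pm is_j$ is holomorphic there, with modulus at most $1+\sqrt2$. Since $|\hat f(w)|\le B$, the output extends holomorphically to the disc, with modulus at most $B(3+2\sqrt2)^n\le B6^n$.

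At the center, the output has modulus at least $1-\eps$. Its sign alternates at the multiples of $1/(2r)$, so it has at least $r-1$ zeros in $[\frac14,\frac34]$. Jensen's formula gives $2^{r-1}(1-\eps)\le B6^n$.
\end{proof}

\begin{remark}
For general tame $\varphi$, some bound on $B$ is necessary, by a device from neural network theory \cite{MP}. Let $(h_j)$ be a dense sequence of polynomials in $C[0,1]$. Put $\varphi(x+2j)=c_jh_j(x)$ for $x\in[0,1]$, and $\varphi=0$ elsewhere. If $c_j>0$ decreases fast enough, then $\varphi$ has bounded variation, and the one-gate outputs $\sin(2\pi\varphi(x+2j))/(2\pi c_j)$ are dense in $C[0,1]$.
\end{remark}

\section{Conclusions and outlook}\label{sec:end}
The input redundancy needed for bounded trigonometric polynomials is governed by the effective spread. While $B\le N^{1/6}$, each doubling of $B^2$ saves, to first order, one input gate. Beyond that point the savings diminish, and at $B=N^{\beta_*}$ they stop: the frequency count of \cite{GT} has been reached.

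The result is asymptotic. Our constants are large, and the operations that do not read the input may have size exponential in $n$. Three questions remain open. First, we do not know whether the error $O((\log N)^{2/3})$ can be reduced to $O(\log\log N)$. Second, our weights depend on the target, and it would be interesting to know whether one choice serves all of $\cT_r$ equally well. Third, we have not shown that Corollary~\ref{cor:holder} is sharp. For small $s/d$, that would seem to require weights that work at all scales at once.

\appendix
\section{Proof of Lemma~\ref{lem:equi}}\label{apx}
We sort the terms of the moment by rank, as is done for random subset sums in, e.g., \cite{MT}. Let $\chi$ be a nontrivial additive character of $\FF$. Then
\[
 \mu(\xi)-1=\EE_{w\in\Omega}\sum_{y\in\FF^\times}\chi\bigl(y(w\cdot a-\xi)\bigr).
\]
Raise this to the power $L$ and average over $a$. With independent uniform $w_1,\dots,w_L\in\Omega$ of rank $L-\omega$, we obtain
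\[
 \EE(1-\mu(\xi))^L\le\EE\,\#\Bigl\{y\in(\FF^\times)^L:\sum_iy_iw_i=0\Bigr\}\le\EE[P^\omega\mathbf 1_E].
\]
Here $E$ is the event that the $w_i$ satisfy a linear relation with no zero coefficient.

By \eqref{eq:defect}, the outcomes with $\omega\ge L/10^4$ contribute at most $2^L\theta^{L/10^4}=2^L9^{-L^3}\le2^L9^{-n}$.

Suppose now that $E$ holds and $\omega<L/10^4$. Choose a basis among the $w_i$. Each of the other $\omega$ vectors forms a minimal dependent set with some basis vectors. The corresponding relations span all relations, so by $E$ these $\omega$ sets cover $\{1,\dots,L\}$. Hence some minimal dependent set $I$ has $|I|>10^4$.

Fix such an index set $I$; there are at most $2^L$ choices. Expose the vectors in $I$ first, and apply \eqref{eq:defect} to the others. This gives
\[
 \EE\bigl[P^\omega\mathbf 1[I\text{ is minimal dependent}]\bigr]\le2^LP\,\Pr[I\text{ is minimal dependent}].
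\]
The relation on a minimal dependent set has coefficients $\lambda\in(\FF_p^\times)^I$. It spans the kernel of an $(|I|-1)\times|I|$ matrix with entries $0,\pm1$. Up to scaling, there are thus at most $3^{L^2}$ candidates for $\lambda$.

For a fixed $\lambda$ we use the Fourier proof of the Littlewood--Offord inequality (cf.\ \cite{Hal}). Let $t=k/n$. Consider a vector with independent entries that equal $1$ and $-1$ with probability $t/2$ each, and $0$ otherwise. It lies in $\Omega$ with probability at least $1/(n+1)$, since $k$ is a mode of the binomial distribution. Conditioned on this event, it is uniform on $\Omega$. Therefore $\Pr[\sum_{i\in I}\lambda_iw_i=0]\le(n+1)^L\gamma^n$, where
\[
 \gamma=\frac1p\sum_{y\in\FF_p}\prod_{i\in I}\Bigl(1-2t\sin^2\frac{\pi\lambda_iy}p\Bigr)
 \le\frac1p\sum_{|y|<p/2}\Bigl|1-2t\sin^2\frac{\pi y}p\Bigr|^{|I|}
\]
by H\"older's inequality. For $\frac13\le t\le\frac34$ and $|y|<p/2$,
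\[
 \Bigl|1-2t\sin^2\frac{\pi y}p\Bigr|\le1-\frac12\sin^2\frac{\pi y}p\le e^{-2y^2/p^2}.
\]
Comparing the sum with an integral, we get $\gamma\le1/p+\sqrt{\pi/20000}<1/25$ once $p\ge50$.

Sum over the $P$ values of $\xi$, and use $P\le3^n$ from \eqref{eq:slack}. Since $L=O(n^{1/3})$,
\[
 \EE\sum_\xi(1-\mu(\xi))^L\le2^L3^{-n}+4^L3^{L^2}(n+1)^L\Bigl(\frac9{25}\Bigr)^n\longrightarrow0. \qed
\]

\end{document}
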